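# Symmetric α–z Rényi uncertainty relation beyond data processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric Petz–Rényi relative entropy obeys a tight uncertainty relation and a tight bound in terms of the trace distance, the generalized Holevo inequality. We ask how far this entropy can be lowered within the α–z Rényi family before the bounds break, for finite-dimensional systems. At fixed $z$, the uncertainty relation holds for all orders if and only if $z\ge1/2$. For $\alpha>1$ it holds for every $z$, including the log-Euclidean limit. At a fixed order $0<\alpha<1$, qubits violate both bounds when $z<\sqrt{\alpha(1-\alpha)}$. For the generalized Holevo inequality, this value is the exact threshold if $\min(\alpha,1-\alpha)\le1/17$ or $\alpha\in\{1/5,1/2,4/5\}$. At the remaining orders it is within a factor $2/\sqrt3$ of the threshold.

***Introduction –*** Salazar [1] bounded the symmetric Petz–Rényi relative entropy of two states $\rho,\sigma$ by the statistics of one observable $\hat\theta$. Write $\langle\hat\theta\rangle$ for the mean and $\langle\langle\hat\theta\rangle\rangle$ for the variance, and put

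$$
s:=\left[\frac{\tfrac12(\langle\hat\theta\rangle_\rho-\langle\hat\theta\rangle_\sigma)^2}{\langle\langle\hat\theta\rangle\rangle_\rho+\langle\langle\hat\theta\rangle\rangle_\sigma+\tfrac12(\langle\hat\theta\rangle_\rho-\langle\hat\theta\rangle_\sigma)^2}\right]^{1/2},
\qquad
B(\alpha,\tanh x):=\frac1{\alpha-1}\ln\frac{\cosh[(2\alpha-1)x]}{\cosh x},
$$

with $s=0$ when the means agree. The function $B$ increases in its second argument. The *uncertainty relation* of [1], and the *generalized Holevo inequality* that follows from it, are the case $z=1$ of

$$
\tilde D_{\alpha,z}(\rho,\sigma)\ge B(\alpha,s),\tag{1}
$$

$$
\tilde D_{\alpha,z}(\rho,\sigma)\ge B(\alpha,T),\qquad T:=\tfrac12\|\rho-\sigma\|_1 .\tag{2}
$$

Here $\tilde D_{\alpha,z}:=(\alpha-1)^{-1}\ln\tilde Q_{\alpha,z}$ is the average of the two directed α–z Rényi relative entropies [2], with

$$
\tilde Q_{\alpha,z}:=\sqrt{Q_{\alpha,z}(\rho\|\sigma)\,Q_{\alpha,z}(\sigma\|\rho)},\qquad
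Q_{\alpha,z}(\rho\|\sigma):=\operatorname{tr}\big(\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\big)^z .
$$

We work in finite dimension, with $\alpha>0$, $\alpha\ne1$ and $0<z\le\infty$. For $\alpha>1$, the entropy is infinite unless the two supports coincide. We say that (1) or (2) *holds* if it is true for all states and observables in every dimension.

Commuting two-level systems saturate both bounds [1], so neither right side can be raised as a function of $s$ or $T$. The left sides, however, can be lowered. The Araki–Lieb–Thirring (ALT) inequality [3] states that, for positive matrices $X,Y$,

$$
r\mapsto\operatorname{tr}\big(X^{r/2}Y^rX^{r/2}\big)^{1/r}\ \text{ is nondecreasing for } r>0.\tag{3}
$$

For invertible matrices, the limit at $r=0$ is $\operatorname{tr}e^{\ln X+\ln Y}$. Hence (1) and (2) become stronger as $z$ decreases if $\alpha<1$, and as $z$ increases if $\alpha>1$.

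Tight relations of this kind are known for classical divergences [4], for Petz $f$-divergences with operator convex $f$ [5], and, in terms of $T$, for divergences that obey data processing [6]. Data processing reduces (1) and (2) to their classical versions by a measurement. By Zhang's theorem [7] and (3), this argument reaches $z\ge\max(\alpha,1-\alpha)$ for $\alpha<1$ and $z\le\alpha$ for $\alpha>1$. The overlaps $Q_{\alpha,1/2}$ and their data-processing range were recently studied in [8]. We know of no earlier proof of (1) or (2) beyond the ranges just stated.

This raises the question: where do the two bounds actually stop being true? Let $F:=\|\sqrt\rho\sqrt\sigma\|_1^2$ be Uhlmann's fidelity. We prove two results.

**Theorem 1** (*Uncertainty relation for all orders*). *Suppose that $z\ge1/2$ or that $\alpha>1$. Then, for all states and observables,*

$$
\tilde D_{\alpha,z}(\rho,\sigma)\ge B\big(\alpha,\sqrt{1-F}\big)\ge B(\alpha,s).\tag{4}
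$$

*For a fixed $z$, each of (1) and (2) holds for all orders $\alpha$ if and only if $z\ge1/2$.*

**Theorem 2** (*Threshold at a fixed order*). *Let $0<\alpha<1$ and $z_0:=\sqrt{\alpha(1-\alpha)}$.*

*(i) If $z<z_0$, then (1) and (2) fail for a pair of qubit states.*

*(ii) If $z\ge\min\{1/2,\ 2z_0/\sqrt3\}$, then (2) holds.*

*(iii) If $\min(\alpha,1-\alpha)\le1/17$ or $\alpha\in\{1/5,1/2,4/5\}$, then (2) holds if and only if $z\ge z_0$.*

Below we outline the two arguments, give the counterexample, and discuss consequences. The Appendix contains the remaining proofs.

***Formalism –*** The proof in [1] passes to the Nussbaum–Szkoła distributions [9] of $(\rho,\sigma)$, which reproduce the case $z=1$. For $z=1/2$, we use the polar decomposition $\sqrt\rho\sqrt\sigma=US$ and take the Nussbaum–Szkoła distributions of the two pairs $(U^\dagger\rho U,S)$ and $(\sigma,S)$. For $z=\infty$, Stahl's theorem [10] supplies a classical model. One scalar lemma then gives Theorem 1.

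That lemma also supplies a step needed in [1]. The proof of Lemma 1 there identifies the arithmetic and geometric means of the two directed Rényi sums. The inequality between these means has the required direction only for $\alpha<1$.

To go below $z=1/2$, put

$$
a:=\alpha/z,\qquad b:=(1-\alpha)/z,
$$

so that $z\ge z_0$ means $ab\le1$. For a Hermitian $Z$ with $Z^2=I$ and real $k$, define

$$
\Delta_c:=c\operatorname{tr}\big(\rho^{c/2}e^{kZ}\rho^{c/2}\big)^{1/c}-c\operatorname{tr}\big(\rho\, e^{kZ/c}\big).\tag{5}
$$

By (3), $\Delta_c\le0$ for $c\le1$ and $\Delta_c\ge0$ for $c\ge1$. The data-processing range is $a,b\le1$, where both $\Delta_a$ and $\Delta_b$ are nonpositive. In the symmetric entropy, each state occurs with both exponents, and we show that (2) needs only

$$
\Delta_a+\Delta_b\le0.\tag{6}
$$

The gain in ALT at the small exponent can thus pay for the loss at the large one. Parts (ii) and (iii) of Theorem 2 follow from estimates of this gain and this loss.

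For part (i), take two qubit states whose Bloch vectors have length $\tanh u$ and make an angle $2\phi$. Then $T=\tanh u\sin\phi$. The matrix $(2\cosh u)^{a+b}\rho^{a/2}\sigma^b\rho^{a/2}$ has determinant one, and its eigenvalues $e^{\pm w}$ satisfy

$$
\cosh w=\cosh[(a+b)u]-2\sin^2\phi\,\sinh(au)\sinh(bu).
$$

This is symmetric in $a,b$, so $\tilde Q_{\alpha,z}=\cosh(zw)/\cosh u$. Expanding around $w=u/z$ gives

$$
\lim_{\phi\to0}\frac{\tilde D_{\alpha,z}}{2\alpha T^2}
=\frac{(a^{-1}+b^{-1})\coth u}{\coth(au)+\coth(bu)}
=1+\frac{1-ab}{3}\,u^2+O(u^4).\tag{7}
$$

On the other hand, $B(\alpha,T)=2\alpha T^2+O(T^4)$. If $ab>1$, choosing $u$ small and then $\phi$ small therefore violates (2). Since (1) implies (2) by Lemma 2 below, (1) fails too.

***Discussion –*** The entropies bounded here can be much smaller than any that obey data processing. For two pure states and $\alpha<1$,

$$
\tilde D_{\alpha,z}=\frac z{1-\alpha}\ln\frac1F .
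$$

Now measure the projector onto either state. This shows that every data-processing extension of the classical Rényi divergence is at least as large as this expression with $z=\max(\alpha,1-\alpha)$. Theorem 2(iii) lowers that value by a factor $4$ at $\alpha=1/17$, and by an unbounded factor as $\alpha\to0$ or $1$, with no change in the bound.

Next, $B(\alpha,T)\ge2\alpha T^2$ for $\alpha<1$ [1, Lemma 4], and example (7) violates even this weaker bound. All three parts of Theorem 2 therefore remain true with (2) replaced by Pinsker's inequality $\tilde D_{\alpha,z}\ge2\alpha T^2$.

Theorem 1 also sets a ceiling. By (4), no entropy in its range constrains $s$ more strongly than the fidelity bound $s^2\le1-F$, which is the case $\alpha=z=1/2$.

Finally, the limit $z=\infty$ gives an uncertainty relation in terms of equilibrium partition functions. Let $H_\lambda=(1-\lambda)H_0+\lambda H_1$ and $\mathcal Z_\lambda=\operatorname{tr}e^{-\beta H_\lambda}$, where $H_0$ and $H_1$ need not commute. Let $\rho$ and $\sigma$ be their Gibbs states. For any observable with different means in the two states, the case $\alpha=2$ reads

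$$
\frac{\langle\langle\hat\theta\rangle\rangle_\rho+\langle\langle\hat\theta\rangle\rangle_\sigma}{\tfrac12(\langle\hat\theta\rangle_\rho-\langle\hat\theta\rangle_\sigma)^2}
\ \ge\ \frac{4}{\sqrt{\mathcal Z_{-1}\mathcal Z_2/(\mathcal Z_0\mathcal Z_1)}-1}.
$$

***Conclusions –*** The relations of [1] survive well outside the data-processing range. Taken over all orders, they hold exactly down to $z=1/2$. At a fixed order, they fail inside the half-disc $z^2<\alpha(1-\alpha)$. The generalized Holevo inequality holds up to the boundary of this half-disc at the orders listed in Theorem 2(iii).

We expect the same boundary at the other orders in $(0,1)$, but there we have located the threshold only within a factor $2/\sqrt3<1.16$. We also leave open whether the variance relation (1) holds for $z_0\le z<1/2$.

***Appendix –*** We write $\kappa:=2\alpha-1$ and $\operatorname{shc}y:=\sinh(y)/y$. We may assume that $\rho$ and $\sigma$ are invertible. For $\alpha>1$, this follows by restricting to their common support. For $\alpha<1$, the bounds to be proved have the form

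$$
\tilde Q_{\alpha,z}\le\frac{\cosh\kappa x}{\cosh x},\tag{8}
$$

with $\tanh x=\sqrt{1-F}$ or $\tanh x=T$, and both sides are continuous in the states. Since $Q_{\alpha,z}(\sigma\|\rho)=Q_{1-\alpha,z}(\rho\|\sigma)$, inequality (8) is unchanged under $\alpha\to1-\alpha$.

**Lemma 1.** *Let $L(t)=\int e^{ty}d\nu(y)$, where $\nu$ is a positive measure with compact support and $L(1)=L(-1)=1$. Write $L(0)=1/\cosh\xi$ with $\xi\ge0$, and put $h(t)=\sqrt{L(t)L(-t)}$. Then $h(t)\le\cosh(t\xi)/\cosh\xi$ for $|t|\le1$, and the reverse inequality holds for $t\ge1$.*

*Proof.* By Cauchy–Schwarz, $h(t)\ge L(0)$. For $t>0$ we can therefore write $h(t)=L(0)\cosh(t\xi_t)$ with $\xi_t\ge0$ and $\xi_1=\xi$. It suffices to show $\xi_{t}\le\xi_{t'}$ for $0<t<t'$.

Translating $\nu$ changes neither $h$ nor $L(0)$, so we translate it until $L(t')=L(-t')$. Then

$$
h(t')=\int\cosh(t'y)\,d\nu,\qquad h(t)\le\int\cosh(ty)\,d\nu .
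$$

The function $\cosh(ty)$ is concave as a function of $\cosh(t'y)$, because the slope $t\sinh(ty)/[t'\sinh(t'y)]$ decreases in $|y|$. Jensen's inequality for $\nu/L(0)$ gives $h(t)\le L(0)\cosh(t\xi_{t'})$. ∎

The next lemma collects known facts [1,11,12].

**Lemma 2.** *Every observable satisfies $s^2\le1-F$. There is a Hermitian $Z$ with $Z^2=I$ and $\operatorname{tr}Z(\rho-\sigma)=2T$, and the choice $\hat\theta=Z$ gives $s\ge T$.*

*Proof.* Let $p,q$ be the outcome distributions of $\hat\theta$, let $d=(p-q)/(p+q)$, and take expectations with respect to $(p+q)/2$. Then $s^2=\operatorname{Cov}(d,\theta)^2/\operatorname{Var}\theta\le\mathbb E\,d^2$. Fidelity does not decrease under measurement, so

$$
\sqrt F\le\sum\sqrt{pq}=\mathbb E\sqrt{1-d^2}\le\sqrt{1-s^2}.
$$

Take $Z=\operatorname{sign}(\rho-\sigma)$ with $\operatorname{sign}0=1$. The numerator of $s^2$ is $2T^2$, and its denominator is $2-\frac12(\langle Z\rangle_\rho+\langle Z\rangle_\sigma)^2\le2$. ∎

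**Proof of Theorem 1.** Define $x\ge0$ by $\sqrt F=1/\cosh x$.

Let $\alpha<1$. By (3), it suffices to treat $z=1/2$. Write $\sqrt\rho\sqrt\sigma=US$ with $U$ unitary and $S>0$, and set

$$
\rho'=U^\dagger\rho U,\qquad L_1(t)=\operatorname{tr}(\rho'^{\,t}S^{1-t}),\qquad L_2(t)=\operatorname{tr}(\sigma^tS^{1-t}).
$$

Expanding in eigenbases shows that each $L_j$ is a finite sum of exponentials with nonnegative coefficients. Clearly $L_j(1)=1$ and $L_j(0)=\sqrt F$. The identities $US^2U^\dagger=\sqrt\rho\,\sigma\sqrt\rho$ and $S^2=\sqrt\sigma\rho\sqrt\sigma$ give $L_j(-1)=1$ as well. Now factor

$$
\rho^\alpha\sigma^{1-\alpha}=U\,\big(\rho'^{\,\kappa/2}S^{(1-\kappa)/2}\big)\big(S^{(1+\kappa)/2}\sigma^{-\kappa/2}\big).
$$

By Cauchy–Schwarz,

$$
Q_{\alpha,1/2}(\rho\|\sigma)^2=\|\rho^\alpha\sigma^{1-\alpha}\|_1^2\le L_1(\kappa)L_2(-\kappa).
$$

Multiply this by the same inequality at $1-\alpha$, and apply Lemma 1 to $L_1$ and $L_2$. The result is (8).

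Let $\alpha>1$. By (3), it suffices to treat $z=\infty$. Stahl's theorem [10] states that, for Hermitian $X,Y$, there is a positive measure $\nu$ with compact support such that $\operatorname{tr}e^{X+tY}=\int e^{ty}d\nu(y)$. Hence Lemma 1 applies to

$$
L(t)=\operatorname{tr}\exp\Big(\frac{1+t}2\ln\rho+\frac{1-t}2\ln\sigma\Big).
$$

Here $h(\kappa)=\tilde Q_{\alpha,\infty}$, so $\tilde D_{\alpha,\infty}\ge B(\alpha,\tanh\xi)$. Moreover, $L(0)=Q_{1/2,\infty}\le Q_{1/2,1/2}=\sqrt F$ by (3), so $\xi\ge x$.

Lemma 2 now gives the second inequality in (4), and also (2). If $z<1/2$, example (7) violates (1) and (2) at $\alpha=1/2$. ∎

We turn to Theorem 2. Hölder's inequality for Schatten quasi-norms, followed by the arithmetic–geometric mean inequality, gives

$$
\ell\,\|X_1\cdots X_n\|_{2/\ell}^{2/\ell}\le\sum_j\ell_j\|X_j\|_{2/\ell_j}^{2/\ell_j},\qquad \ell_j>0,\quad\ell=\sum_j\ell_j .\tag{9}
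$$

Splittings of this kind underlie the variational formulas of [7] and the reverse ALT inequality of [13].

**Lemma 3.** *Let $0<\alpha<1$ and $z<\infty$. If (6) is true for every invertible state, every Hermitian $Z$ with $Z^2=I$, and every $k>0$, then (2) holds.*

*Proof.* We may assume $T=\tanh x>0$. Take $Z$ from Lemma 2. Apply (9) to

$$
\rho^{a/2}\sigma^{b/2}=(\rho^{a/2}e^{-kZ/2})(e^{kZ/2}\sigma^{b/2})
$$

with $(\ell_1,\ell_2)=(a,b)$, and again with $a$ and $b$ exchanged. Add the two results and use (6) for $(\rho,-Z)$ and for $(\sigma,Z)$:

$$
\begin{aligned}
(a+b)\big[Q_{\alpha,z}(\rho\|\sigma)+Q_{\alpha,z}(\sigma\|\rho)\big]
&\le\sum_{c=a,b}c\,\big[\operatorname{tr}\rho e^{-kZ/c}+\operatorname{tr}\sigma e^{kZ/c}\big]\\
&=\sum_{c=a,b}2c\,\frac{\cosh(x-k/c)}{\cosh x}.
\end{aligned}
$$

Choose $k=2abx/(a+b)$, so that $x-k/a=\kappa x$ and $x-k/b=-\kappa x$. The arithmetic mean of the two $Q$'s is then at most $\cosh(\kappa x)/\cosh x$, which implies (8). ∎

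**Definition 1.** Fix an invertible state $\rho$, a Hermitian $Z$ with $Z^2=I$, and $k>0$. Let $p_i$ be the eigenvalues of $\rho$, let $Z_{ij}$ be the entries of $Z$ in an eigenbasis, and put $u_{ij}=\frac12|\ln(p_i/p_j)|$. Define

$$
W(t):=\sum_{ij}\sqrt{p_ip_j}\,|Z_{ij}|^2\,[\cosh u_{ij}-\cos(tu_{ij})],
$$

$$
J[f]:=\sum_{p_i\ne p_j}\sqrt{p_ip_j}\,|Z_{ij}|^2\sinh(u_{ij})\,f(u_{ij}).
$$

The quantity $W(0)$ is the Wigner–Yanase skew information. Since $\sum_{ij}\sqrt{p_ip_j}|Z_{ij}|^2\cosh u_{ij}=1$ and $e^{yZ}=\cosh y+Z\sinh y$, we have

$$
\operatorname{tr}\big(e^{yZ}\rho^{\frac{1+it}2}e^{y'Z}\rho^{\frac{1-it}2}\big)=\operatorname{tr}\big(\rho e^{(y+y')Z}\big)-W(t)\sinh y\sinh y'.\tag{10}
$$

**Lemma 4.** *Inequality (6) is true if $a\ge1$, $b\le1/2$ and $ab\le3/4$. It is also true for $(a,b)=(2,1/2)$.*

*Proof.* Let $r$ be the fractional part of $a$. Put $t=k/a$ and $R_c=e^{(c+1)tZ/2}\rho^{1/2}e^{-ctZ/2}$. Then

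$$
e^{kZ/2}\rho^{a/2}=R_{a-1}R_{a-2}\cdots R_r\,\big(e^{rtZ/2}\rho^{r/2}\big).
$$

Apply (9) with weight $1$ for each $R_c$ and weight $r$ for the last factor, which is absent if $r=0$. By (3), the last factor contributes at most $r\operatorname{tr}\rho e^{tZ}$. By (10) and the convexity of $\sinh$ on $[0,k]$,

$$
\|R_c\|_2^2-\operatorname{tr}\rho e^{tZ}=W(0)\sinh(ct)\sinh[(c+1)t]\le\frac{c(c+1)}{a^2}W(0)\sinh^2k .
$$

Summing over $c=r,r+1,\dots,a-1$ gives

$$
\Delta_a\le\frac{a^3-a+r-r^3}{3a^2}\,W(0)\sinh^2k .
$$

The coefficient is at most $a/3$, and it equals $1/2$ at $a=2$.

For $b\le1/2$, (3) gives $\operatorname{tr}(\rho^{b/2}e^{kZ}\rho^{b/2})^{1/b}\le\operatorname{tr}(\rho^{1/2}e^{kZ/(2b)})^2$. Hence, by (10),

$$
\Delta_b\le-b\,W(0)\sinh^2\frac k{2b}\le-\frac1{4b}W(0)\sinh^2k .
$$

Adding the two bounds proves both claims. ∎

To reach $ab=1$ on an interval, we need finer estimates. They involve the function

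$$
\chi(u):=\frac d{du}(u\coth u)=\coth u-\frac u{\sinh^2u},
$$

which increases from $0$ to $1$ on $(0,\infty)$.

**Lemma 5.** *For $a\ge4$ and $u>0$,*

$$
\Big(1+\frac18\tanh^2\frac{au}2\Big)\big[a\coth(au)-\coth u\big]\le\frac{a^2-1}2\,\chi(u).
$$

*Proof.* For $u\ge1$, the square bracket equals $\int_1^a\chi(cu)\,dc\le a-1$. Since $\chi(1)>1/2$, the right side is at least $\frac54(a-1)$, which suffices.

For $u\le1$, put $w=au$. The partial fraction expansion of $\coth$ gives

$$
\chi=\sum_{n\ge1}\chi_n,\qquad\chi_n=\frac{4u\pi^2n^2}{(u^2+\pi^2n^2)^2},
$$

$$
a\coth(au)-\coth u=\frac{a^2-1}2\sum_{n\ge1}\chi_n\Big(1-\frac{w^2-u^2}{w^2+\pi^2n^2}\Big).
$$

The first series gives $\chi\le2u/3$, so $\chi_1/\chi\ge6\pi^2/(1+\pi^2)^2>1/2$. We also have $w^2-u^2\ge\frac{15}{16}w^2$, and

$$
(w^2+\pi^2)\tanh^2(w/2)\le(1+\pi^2/4)\,w^2\le\tfrac{15}4w^2 .
$$

Keeping only the subtracted term with $n=1$ bounds the last sum by $\chi\,[1-\frac18\tanh^2(w/2)]$. The claim follows. ∎

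**Lemma 6.** *For $a>2$,*

$$
\Delta_{1/a}\le-E,\qquad E:=\frac{a^2-1}{4a}\,k^2\operatorname{shc}^2(ak/2)\,J[\chi].
$$

*Proof.* Theorem 3.2 of Sutter, Berta and Tomamichel [14], with $p=2$ and Jensen's inequality, states that for positive definite $X_j$ and $0<r<1$,

$$
\operatorname{tr}|X_1^rX_2^rX_3^r|^{2/r}\le\int_{\mathbb R}\beta_r(t)\,\|X_1^{1+it}X_2^{1+it}X_3^{1+it}\|_2^2\,dt .
$$

Here $\beta_r(t)=\sin(\pi r)/[2r(\cosh\pi t+\cos\pi r)]$ is a probability density, with Fourier transform

$$
\int\beta_r(t)\cos(tu)\,dt=\frac{\sinh(ru)}{r\sinh u}.
$$

Take $r=2/a$, $X_1=X_3=e^{akZ/4}$ and $X_2=\rho^{1/2}$. By (10),

$$
\Delta_{1/a}\le-\frac1a\sinh^2(ak/2)\int\beta_r(t)W(t)\,dt .
$$

Comparing power series term by term gives $\operatorname{shc}(2u)-\operatorname{shc}(2u/a)\ge(1-a^{-2})[\operatorname{shc}(2u)-1]$. Therefore

$$
\cosh u-\frac{\sinh(ru)}{r\sinh u}=\frac{\operatorname{shc}(2u)-\operatorname{shc}(2u/a)}{\operatorname{shc}u}\ge(1-a^{-2})\,\chi(u)\sinh u .
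$$

Thus $\int\beta_rW\ge(1-a^{-2})J[\chi]$, which proves the claim. ∎

**Lemma 7.** *For $a\ge4$, we have $\Delta_a\le E$.*

*Proof.* We write $\Delta_a$ in terms of determinants of compressions and bound these by commutators, in the spirit of the Szegő-type estimates of [15].

*Step 1: an integral representation.* With $c_a=(a/\pi)\sin(\pi/a)$, we have for $w>0$

$$
a\,w^{1/a}=c_a\int_0^\infty\ln(1+wy^{-a})\,dy.\tag{11}
$$

Put $\Pi=(I+Z)/2$, $A=(\rho/y)^a$, and

$$
V=\ln(I+e^kA)-\ln(I+e^{-k}A),\qquad 0\le V\le2k .
$$

Then $I+Ae^{kZ}=(I+e^{-k}A)(e^V\Pi+I-\Pi)$, and the last factor is block triangular. Applying (11) to both terms of (5) gives

$$
\Delta_a=c_a\int_0^\infty\Sigma\,dy,\qquad \Sigma:=\ln\det(\Pi e^V\Pi)-\operatorname{tr}\Pi V,\tag{12}
$$

where the determinant is taken on the range of $\Pi$.

*Step 2: a commutator bound.* Relative to $\Pi$, write

$$
V=\begin{pmatrix}V_1&C^\dagger\\C&V_2\end{pmatrix},\qquad K=V_2C-CV_1 .
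$$

Let $v_i$ be the eigenvalue of $V$ on the eigenvector $|i\rangle$ of $\rho$. Let $f_l$ be an orthonormal eigenbasis of $V_1$ in the range of $\Pi$, with eigenvalues $\lambda_l$. The measure

$$
m=\sum_{i,l}|\langle i|f_l\rangle|^2\,\delta_{v_i-\lambda_l}
$$

is supported in $[-2k,2k]$, has mass $\operatorname{tr}\Pi$, and has first moment zero. Apply $\ln\det X\le\operatorname{tr}(X-I)$ to $X=e^{-V_1/2}\Pi e^V\Pi e^{-V_1/2}$ on the range of $\Pi$. This gives

$$
\Sigma\le\int(e^\omega-1-\omega)\,dm(\omega).
$$

Since $(V-\lambda_l)f_l=Cf_l$,

$$
\int\omega^2dm=\|C\|_2^2,\qquad\int\omega^4dm=\|C^\dagger C\|_2^2+\|K\|_2^2 .
$$

We compare these with

$$
[V,\Pi]=\begin{pmatrix}0&-C^\dagger\\C&0\end{pmatrix},\qquad
[V,[V,\Pi]]=\begin{pmatrix}2C^\dagger C&K^\dagger\\K&-2CC^\dagger\end{pmatrix}.
$$

Each moment is at most half the squared Hilbert–Schmidt norm of the corresponding commutator. That is,

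$$
\int\omega^ndm\le\frac18\sum_{ij}(v_i-v_j)^n|Z_{ij}|^2,\qquad n=2,4 .
$$

Power series show that $\sinh y-y\le\frac y3(\cosh y-1)$ for $y\ge0$. For $|\omega|\le2k$, this and the arithmetic–geometric mean inequality give

$$
e^\omega-1-\omega\le(\cosh\omega-1)\Big(1+\frac{|\omega|}3\Big)
\le\frac\Lambda2\,\omega^2\Big(1+\frac{\omega^2}{32k^2}\Big),
$$

where $\Lambda:=(1+\frac89k^2)\operatorname{shc}^2k$. Consequently,

$$
\Sigma\le\frac\Lambda{16}\sum_{ij}|Z_{ij}|^2(v_i-v_j)^2\Big(1+\frac{(v_i-v_j)^2}{32k^2}\Big).\tag{13}
$$

*Step 3: integration over $y$.* We have $v_i=\int_{-k}^kn_i(\tau)\,d\tau$, where $n_i(\tau)=e^\tau p_i^a/(y^a+e^\tau p_i^a)$. Fix $i,j$ with $u=u_{ij}>0$. Then $n_i$ and $n_j$ are values of the logistic function at points $2au$ apart, so

$$
|v_i-v_j|\le2k\tanh(au/2).\tag{14}
$$

At $\tau=0$, differentiating (11) gives $c_a\int n_i\,dy=p_i$ and $c_a\int n_i^2\,dy=(1-1/a)p_i$. Together with $n_in_j=(p_i^an_j-p_j^an_i)/(p_i^a-p_j^a)$, this yields

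$$
c_a\int_0^\infty(n_i-n_j)^2dy=\frac2a\sqrt{p_ip_j}\,\sinh u\,\big[a\coth(au)-\coth u\big].
$$

For general $\tau$, rescaling $y$ multiplies this value by $e^{\tau/a}$. Use (14) in the last factor of (13), and use $(v_i-v_j)^2\le2k\int_{-k}^k(n_i-n_j)^2d\tau$ in the preceding one. Then (12) and Lemma 5 give

$$
\Delta_a\le\frac{a^2-1}{4a}\,k^2\,\Lambda\operatorname{shc}(k/a)\,J[\chi].
$$

Finally, $g:=\operatorname{shc}(k/a)$ satisfies $g\le1+k^2g/(6a^2)\le1+k^2g/9$. Thus $(1+\frac89k^2)g\le1+k^2g\le\cosh^2k$, and

$$
\Lambda g\le\operatorname{shc}^2k\,\cosh^2k=\operatorname{shc}^2(2k)\le\operatorname{shc}^2(ak/2).\qquad∎
$$

**Proof of Theorem 2.** Part (i) was proved with (7). For the other parts we may assume $\alpha\ge1/2$. By (3), it suffices to treat the smallest stated value of $z$.

(ii) If $\alpha\le3/4$, the minimum equals $1/2$ and Theorem 1 applies. If $\alpha\ge3/4$, it equals $2z_0/\sqrt3$. Then $ab=3/4$ and $b^2=3(1-\alpha)/(4\alpha)\le1/4$, so Lemmas 3 and 4 give (2).

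(iii) Necessity is part (i). At $z=z_0$, we have $b=1/a$ and $a^2=\alpha/(1-\alpha)$. The order $\alpha=1/2$ is covered by Theorem 1. The order $\alpha=4/5$ has $a=2$ and is covered by Lemmas 3 and 4. If $\alpha\ge16/17$, then $a\ge4$, so Lemmas 6 and 7 give (6), and Lemma 3 gives (2). ∎
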